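# LIPSCHITZ REGULARIZED NETWORKS GENERALIZE: A PROOF WITH ONE TEST POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oberman and Calder proved that Lipschitz regularized networks converge on the data manifold, with a rate, and therefore generalize. We give a simpler proof, in which the manifold is never discretized. For clean labels, we estimate in two ways the probability that one random test point is far from the data. For dirty labels, we compute one exponential moment at the test point. No covering number, partition, or named concentration inequality is needed. The original rates and probability bounds are recovered in full, with explicit constants.

## 1 INTRODUCTION

A network with a controlled Lipschitz constant can be shown to generalize, however many layers it has. This is the message of Oberman & Calder (2018), cited below as OC. Their central result, Theorem 2.7, is a uniform convergence rate for clean labels. Their Theorems 2.11 and 2.12 treat corrupted, or *dirty*, labels. We prove all three, guided by the following question.

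*Problem* 1.1. [Uniform bounds without a net] The learned function depends on the data, so the probabilistic estimates must hold for all Lipschitz functions at once. The usual method builds a finite net or partition, bounds its size, estimates a failure probability for each piece, and adds the results. Can these steps be avoided?

They can. A hole in the data has positive volume, so a random test point has a definite chance of falling into it. Similarly, the sampling errors of all Lipschitz functions are controlled by one number, the average shortage of data near the test point.

We use the setting of OC.

**Definition 1.2.** Let $X=[0,1]^d$, and let $\mathcal M\subset X$ be a compact smooth embedded manifold of dimension $m\ge1$. The data $x_1,\dots,x_n$, with $n\ge 2$, are independent samples from a probability density $\rho$ on $\mathcal M$. We also write $\rho$ for their law, and $\rho_n=\frac1n\sum_i\delta_{x_i}$. The labels are given by a Lipschitz map $u_0:X\to Y$, where $Y\subset\mathbb R^D$ is closed and convex, for instance the probability simplex or $\mathbb R^D$.

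Given a loss $\ell$ and parameters $\lambda>0$ and $L_0\ge0$, the training problem is

$$\min_{u:X\to Y}\ J^n[u]=\frac1n\sum_{i=1}^n\ell(u(x_i),u_0(x_i))+\lambda\,(\mathrm{Lip}(u)-L_0)_+, \tag{1}$$

where $s_+=\max(s,0)$. As in OC, the minimum is over functions, so the architecture plays no role.

### 1.1 RELATED WORK ON THE CONVERGENCE THEOREMS

For clean labels, OC reduce the theorem to a bound on the largest hole in the data. The shortest earlier proof of this bound that we know is that of Reznikov & Saff (2015, §5.2). It constructs a maximal separated set, bounds its cardinality by a packing argument, and takes a union bound. That proof is already short. We replace its three steps by the single line (5).

For dirty labels the saving is larger. OC need a discrepancy bound for Lipschitz functions, which is retained in the later version of their paper (Finlay et al., 2019). They obtain it on a cube from Bernstein's inequality. They then sketch a transfer to $\mathcal M$ using a partition of unity, the exponential map and the Rauch comparison theorem.

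The shortest earlier alternative that we know is the argument of Xu & Mannor (2012). It needs a covering number estimate, a partition, and the Bretagnolle–Huber–Carol inequality, which amounts to Hoeffding's inequality and a union bound over all unions of cells. Another route bounds the expected discrepancy by nested partitions and applies McDiarmid's inequality (Weed & Bach, 2019). These methods give stronger discrepancy bounds than the theorems require. Lemma A.1 proves what is required from the inequalities of Jensen and Markov.

### 1.2 RELATED WORK ON THE METHOD

The ingredients are classical, and our contribution is their assembly into a shorter proof. Computing an expected uncovered volume with a test point goes back to Robbins (1944). Turning a small uncovered volume into a complete covering, by enlarging the balls, is an idea of Rogers (1957). In learning theory the uncovered measure is called the missing mass (Berend & Kontorovich, 2012), and Maurer (2022) applies it to hypotheses with zero training loss.

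Smoothing the empirical measure to estimate a Wasserstein distance appears in Horowitz & Karandikar (1994) and Divol (2021). Our exponential moment is the usual one for lower tails of nonnegative variables (Maurer, 2003). Averaging such a moment, in place of a union bound, is the device behind PAC-Bayesian bounds (McAllester, 1999).

From OC we keep the reductions to hole size and discrepancy, and the comparison of minimizers with $u_0$. They use a midpoint to prove uniqueness. We use it to prove both dirty label theorems, which removes their separate convexity lemmas and their Arzelà–Ascoli argument.

### 1.3 LIPSCHITZ CONSTANTS AND VOLUMES OF BALLS

Lipschitz constants refer to fixed norms $\|\cdot\|_X$ and $\|\cdot\|_Y$. We choose units so that $\mathcal M$ has diameter $1$. This loses nothing: if the diameter is $R$, dividing $\|\cdot\|_X$ by $R$ and replacing $(L_0,\lambda)$ by $(RL_0,\lambda/R)$ leaves (1) unchanged. In the original units, the error bounds of Theorems 2.2 and 2.6 gain a factor $R$.

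Let $B(x,r)=\{z\in\mathcal M:\|z-x\|_X\le r\}$, and let $\mu$ be the uniform probability measure on $\mathcal M$. The only geometric fact we use is that, for some $a=a(\mathcal M)\in(0,1)$,

$$\mu(B(x,r))\ge ar^m\qquad\text{for all }x\in\mathcal M,\ 0<r\le1. \tag{2}$$

Indeed, a smooth chart locally distorts distances and volumes by bounded factors. By compactness, such a bound therefore holds for all $x$ and all $r$ up to some $r_0\le 1$. Multiplying its constant by $r_0^m$ extends it to $r\le1$. As a consequence,

$$\rho(B(x,r))\ge br^m,\qquad\text{where } b=a\,\mathrm{Vol}(\mathcal M)\inf_{\mathcal M}\rho. \tag{3}$$

## 2 LIPSCHITZ REGULARIZATION AND CONVERGENCE

### 2.1 THE LIMITING PROBLEM

For a probability measure $\nu$ on $\mathcal M$, put $\mathcal L[u,\nu]=\int\ell(u(x),u_0(x))\,d\nu(x)$. Then $\mathcal L[u,\rho_n]$ is the training loss and $\mathcal L[u,\rho]$ is the generalization loss. Replacing the first by the second in (1) gives

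$$\min_{u:X\to Y}\ J[u]=\mathcal L[u,\rho]+\lambda\,(\mathrm{Lip}(u)-L_0)_+. \tag{4}$$

### 2.2 ASSUMPTIONS ON THE LOSS

The standing assumption of OC is in force throughout.

**Assumption 2.1.** The loss $\ell:Y\times Y\to[0,\infty)$ vanishes exactly on the diagonal, and is strictly convex in its first argument.

Two further properties appear only for dirty labels. The loss is *$K$-Lipschitz* if

$$|\ell(y,y_0)-\ell(y',y_0')|\le K\big(\|y-y'\|_Y+\|y_0-y_0'\|_Y\big).$$

Of *strong convexity with parameter $\theta>0$*, we need only the midpoint case:

$$\ell(y,y_0)+\ell(y',y_0)-2\ell\Big(\frac{y+y'}2,y_0\Big)\ge\frac\theta4\|y-y'\|_Y^2 .$$

### 2.3 GENERALIZATION FOR CLEAN LABELS

Labels are clean when $\mathrm{Lip}(u_0)\le L_0$. OC impose this condition in their introduction and use it in their proof of the following theorem.

**Theorem 2.2** (OC, Theorem 2.7). *Let $\inf_{\mathcal M}\rho>0$, $\mathrm{Lip}(u_0)\le L_0$ and $t>0$. With probability at least $1-\dfrac{n^{1-bt}}{at\log n}$, all Lipschitz maps $u:X\to Y$ with $\mathcal L[u,\rho_n]=0$ satisfy*

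$$\|u-u_0\|_{L^\infty(\mathcal M;Y)}\le2\,(L_0+\mathrm{Lip}(u))\Big(\frac{t\log n}{n}\Big)^{1/m}.$$

*Remark* 2.3. Since $\log n>1/2$, this gives the probability $1-Ct^{-1}n^{-(ct-1)}$ stated in OC, with $C=2/a$ and $c=b$. As in their proof, $c$ depends on $\inf\rho$. The theorem covers every minimizer $u_n$ of (1), because $J^n[u_n]\le J^n[u_0]=0$ forces zero training loss and $\mathrm{Lip}(u_n)\le L_0$.

Generalization follows on the same event.

**Corollary 2.4** (OC, Corollary 2.9). *If, in addition, $\ell(y,y_0)\le C\|y-y_0\|_Y^q$ on $Y\times Y$ for some $q\ge1$, then these maps satisfy*

$$\mathcal L[u,\rho]\le 2^qC\,(L_0+\mathrm{Lip}(u))^q\Big(\frac{t\log n}{n}\Big)^{q/m}.$$

*Proof.* The integrand of $\mathcal L[u,\rho]$ is at most $C\|u-u_0\|^q_{L^\infty(\mathcal M;Y)}$. $\square$

The theorem rests on the next lemma, whose test point proof is in §A.1.

**Lemma 2.5.** *For $0<r\le1$, the probability that some ball $B(x,2r)$ with $x\in\mathcal M$ contains no data point is at most $e^{-bnr^m}/(ar^m)$.*

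*Proof of Theorem 2.2.* Let $r=(t\log n/n)^{1/m}$. With the stated probability, every $x\in\mathcal M$ is within $2r$ of a data point. This is Lemma 2.5 if $r\le1$, and is automatic if $r>1$. The map $u-u_0$ vanishes at the data points and is $(L_0+\mathrm{Lip}(u))$-Lipschitz, so its norm at $x$ is at most $2r(L_0+\mathrm{Lip}(u))$. $\square$

### 2.4 CONVERGENCE FOR DIRTY LABELS

Now allow $\mathrm{Lip}(u_0)>L_0$. Minimizers of (1) need no longer fit the data, and they are compared with minimizers of (4). Set

$$L=\max(L_0,\mathrm{Lip}(u_0)).$$

In the dirty label setting of OC, this is their constant $L=\mathrm{Lip}(u_0)$. Both theorems below are proved in §A.2.

**Theorem 2.6** (OC, Theorem 2.11). *Let $\ell$ be $K$-Lipschitz and strongly convex with parameter $\theta$, and let $t>0$. With probability at least $1-2n^{-t}$, every minimizer $u_n$ of (1) and every minimizer $u^*$ of (4) satisfy*

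$$\frac\theta2\int_{\mathcal M}\|u_n-u^*\|_Y^2\,d\rho\le32KL\Big(\frac{t\log n}{an}\Big)^{\frac1{m+2}}.$$

*Remark* 2.7. Since $t^{m/(m+2)}\le\max(1,t)\le n^{1+t/2}$, we have

$$2n^{-t}\le2t^{-\frac m{m+2}}\,n^{-(t/2-1)}.$$

The right side is the failure probability of OC, with $c=1/2$. They absorb $K$ into their constant. This factor is necessary, since multiplying $\ell$ and $\lambda$ by the same number scales $\theta$ and leaves the minimizers unchanged. Our proof needs no lower bound on $\rho$, whereas their discrepancy lemma assumes one.

Strict convexity is enough for convergence without a rate.

**Theorem 2.8** (OC, Theorem 2.12). *Let $\ell$ be Lipschitz and $\inf_{\mathcal M}\rho>0$. Almost surely, every sequence $u_n$ of minimizers of (1) converges uniformly on $\mathcal M$ to every minimizer $u^*$ of (4). Moreover, if a subsequence converges uniformly on $X$, its limit minimizes (4).*

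## A PROOFS

### A.1 PROOF FOR CLEAN LABELS

*Proof of Lemma 2.5.* Let $H$ be the event in the lemma. Draw a test point $z\sim\mu$ independently of the data. Then

$$ar^m\,\mathbb P(H)\ \le\ \mathbb P\big(B(z,r)\text{ contains no data point}\big)\ \le\ (1-br^m)^n\ \le\ e^{-bnr^m}. \tag{5}$$

For the first inequality, condition on the data. If $B(x,2r)$ contains no data point, then neither does $B(z,r)$ for any $z\in B(x,r)$, and (2) applies. For the second, condition on $z$ and use (3). $\square$

### A.2 PROOFS FOR DIRTY LABELS

Define the discrepancy

$$\Delta_n=\sup\Big\{\int w\,d(\rho-\rho_n)\ :\ w:\mathcal M\to\mathbb R\text{ is 1-Lipschitz}\Big\}.$$

**Lemma A.1.** *For every $r>0$, we have $\mathbb P(\Delta_n>4r)\le2\exp(-anr^{m+2})$.*

*Proof.* Subtracting $\min w$, we may restrict to $0\le w\le1$. In particular $\Delta_n\le1$, so we may assume $r<1$. Spread each data point uniformly over its ball of radius $r$, by setting

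$$k(x,z)=\frac{\mathbf 1_{B(x,r)}(z)}{\mu(B(x,r))},\qquad f_n(z)=\frac1n\sum_{i=1}^nk(x_i,z),\qquad f(z)=\mathbb Ef_n(z).$$

Both $f_n$ and $f$ are probability densities with respect to $\mu$. The function $g=(1-r)f-f_n$ measures the shortage of data near a test point. Since $w(x)$ is within $r$ of the average of $w$ over $B(x,r)$,

$$\int w\,d(\rho-\rho_n)\le2r+\int w\,(f-f_n)\,d\mu\le3r+\int g_+\,d\mu. \tag{6}$$

The right side does not involve $w$, so it bounds $\Delta_n$.

Fix $z$ and let $s=anr^{m+1}$. By (2), the i.i.d. variables $\xi_i=s\,k(x_i,z)/n$ lie in $[0,r]$, where $e^{-\xi}\le1-\xi+\xi^2\le1-(1-r)\xi$. Hence

$$\mathbb Ee^{-sf_n(z)}=\big(\mathbb Ee^{-\xi_1}\big)^n\le\Big(1-\frac{(1-r)sf(z)}n\Big)^n\le e^{-(1-r)sf(z)},$$

that is, $\mathbb Ee^{sg(z)}\le1$. Now average over $z\sim\mu$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E\exp\Big(s\int g_+\,d\mu\Big)\le\int\mathbb Ee^{sg_+}\,d\mu\le\int\big(1+\mathbb Ee^{sg}\big)\,d\mu\le2 .$$

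Markov's inequality gives $\mathbb P(\int g_+\,d\mu>r)\le2e^{-sr}$, and (6) completes the proof. $\square$

The next step is deterministic. Given a minimizer $u^*$ of (4), define the midpoint gap for $x\in\mathcal M$ and $y\in Y$ by

$$\gamma(x,y)=\ell(y,u_0(x))+\ell(u^*(x),u_0(x))-2\ell\Big(\frac{y+u^*(x)}2,u_0(x)\Big)\ \ge0 .$$

**Lemma A.2.** *Let $\ell$ be $K$-Lipschitz and let $u_n$ minimize (1). Then $u_n$ and $u^*$ are $L$-Lipschitz, and*

$$\int\gamma(x,u_n(x))\,d\rho(x)\ \le\ J[u_n]-J[u^*]\ \le\ 4KL\,\Delta_n. \tag{7}$$

*Proof.* We have $\lambda(\mathrm{Lip}(u_n)-L_0)\le J^n[u_n]\le J^n[u_0]=\lambda(L-L_0)$, so $\mathrm{Lip}(u_n)\le L$. The same comparison in $J$ gives $\mathrm{Lip}(u^*)\le L$.

Thus $w=\ell(u_n,u_0)-\ell(u^*,u_0)$ is $4KL$-Lipschitz. Since $J$ and $J^n$ have the same penalty term,

$$J[u_n]-J[u^*]=\big(J^n[u_n]-J^n[u^*]\big)+\int w\,d(\rho-\rho_n)\le4KL\,\Delta_n .$$

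Finally, let $v=(u_n+u^*)/2$. The penalty is convex and $J[v]\ge J[u^*]$, so

$$\int\gamma(x,u_n(x))\,d\rho(x)\le J[u_n]+J[u^*]-2J[v]\le J[u_n]-J[u^*].\qquad\square$$

*Proof of Theorem 2.6.* Let $r=(t\log n/(an))^{1/(m+2)}$. By Lemma A.1, $\Delta_n\le4r$ with probability at least $1-2n^{-t}$. Strong convexity gives $\gamma(x,y)\ge\frac\theta4\|y-u^*(x)\|_Y^2$. On this event, (7) therefore yields

$$\frac\theta2\int\|u_n-u^*\|_Y^2\,d\rho\le8KL\,\Delta_n\le32KLr.\qquad\square$$

*Proof of Theorem 2.8.* For each fixed $r$, the bound in Lemma A.1 is summable in $n$. By the Borel–Cantelli lemma, $\Delta_n\to0$ almost surely. We work on this event, and fix $u^*$ and $\epsilon>0$.

By strict convexity, the continuous function $\gamma$ is positive on the compact set

$$\{(x,y)\in\mathcal M\times Y:\|y-u^*(x)\|_Y=\epsilon\},$$

so $\gamma\ge\kappa$ there for some $\kappa>0$. The same bound holds when $\|y-u^*(x)\|_Y\ge\epsilon$. Indeed, along a segment in $Y$ starting at $u^*(x)$, the gap has the form $\phi(\tau)+\phi(0)-2\phi(\tau/2)$ with $\phi$ convex and Lipschitz. Its derivative $\phi'(\tau)-\phi'(\tau/2)$ is nonnegative almost everywhere, so the gap is nondecreasing.

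Choose $0<r\le1$ with $2Lr\le\epsilon$. If $\|u_n(x)-u^*(x)\|_Y\ge2\epsilon$ at some $x\in\mathcal M$, then $\|u_n-u^*\|_Y\ge\epsilon$ throughout $B(x,r)$. By (3) and (7),

$$\kappa\,b\,r^m\le4KL\,\Delta_n,$$

which is false for all large $n$. Hence $u_n\to u^*$ uniformly on $\mathcal M$.

Finally, suppose that $u_{n_j}\to u$ uniformly on $X$. Then $u$ takes values in $Y$, $\mathcal L[u_{n_j},\rho]\to\mathcal L[u,\rho]$, and $\mathrm{Lip}(u)\le\liminf_j\mathrm{Lip}(u_{n_j})$. By (7), $J[u]\le\liminf_jJ[u_{n_j}]=J[u^*]$, so $u$ minimizes (4). $\square$
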